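\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cNN}{\mathcal{NN}}
\newcommand{\gsh}{\gamma_{\mathrm{sh}}}
\newcommand{\eff}{\ast,\mathrm{eff}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Approximation Rate of Shallow Neural Networks\\ for Cartoon-Like Functions}
\author{Claude}
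\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"olcskei, Grohs, Kutyniok, and Petersen showed that sparsely connected neural networks with two hidden layers approximate planar cartoon-like functions with $C^\beta$ interfaces, $1\le\beta\le2$, with the optimal exponent $\beta/2$. We determine what remains of this result when only one hidden layer is allowed. The exponent is exactly $\beta/4$, so that removing one layer squares the required connectivity. In dimension $d$ the exponent is $1/(2d)$ for $1\le\beta\le 2-2/d$, equals $\beta/(4(d-1))$ for $2-2/d\le\beta\le2$, and is constant from there on. For polynomially bounded weights, our lower bound holds for every activation function admitted in their theory, including those designed for the function class. For the ReLU and all other piecewise polynomial activation functions, it holds with no restriction on the weights. The proof replaces the count of bits in the whole network by a separate count in each direction, and applies it to a Whitney-type interface with many distinct tangent planes. The matching upper bound holds for the standard activation functions.
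\end{abstract}

\noindent{\bf Keywords.} Neural networks, sparse connectivity, depth separation, cartoon-like functions, ridge functions, Radon transform

\noindent{\bf AMS subject classification.} 41A25, 41A30, 41A46, 44A12, 68T07

\section{Introduction}

One hidden layer suffices for a neural network to approximate any continuous function on a compact set. What such an approximation costs is a different matter. B\"olcskei, Grohs, Kutyniok, and Petersen \cite{BGKP} measured the cost by the number of edges of nonzero weight. They bounded it from below by the description complexity of the function class, and showed that the bound is attained for classes that are optimally represented by suitable affine systems. Their principal example is the class of cartoon-like functions, a model for images with edges and for classifiers with smooth decision boundaries. For this class they attain the bound with two hidden layers.

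The lower bound in \cite{BGKP} does not see the depth of the network, and it allows a very large family of activation functions. This raises the question of how much of the optimal rate survives with a single hidden layer, and whether a well-chosen activation function can make up for the missing layer. We answer both questions, in all dimensions and for all orders of smoothness $\beta\ge1$.

Informally, the mechanism is as follows. A piece of the interface of diameter $h$ carries one bit of information, and there are $h^{-(d-1)}$ such pieces. The Fourier transform of one piece is spread over $h^{-(d-1)}$ distinguishable directions, whereas a neuron in the first hidden layer acts in one direction only. A shallow network therefore has to store each bit once per direction.

\subsection{Networks of Prescribed Depth}

We use the terminology of \cite{BGKP}. A network with $L$ layers and activation function $\rho:\R\to\R$ is a map
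\[
\Phi=W_L\circ\rho\circ W_{L-1}\circ\dots\circ\rho\circ W_1:\R^d\to\R,
\]
where the $W_\ell$ are affine and $\rho$ is applied to each coordinate. It has $L-1$ hidden layers. Its weights are the coefficients of the $W_\ell$, and its connectivity is the number of nonzero entries in their linear parts. We write $\cNN_{L,M,d,\rho}$ for the networks with $L$ layers and connectivity at most $M$. For a polynomial $\pi$, the subset $\cNN^\pi_{L,M,d,\rho}$ consists of those whose weights are bounded in modulus by $\pi(M)$. Every element of $\cNN_{2,M,d,\rho}$ has the form
\begin{equation}\label{eq:shallow}
\Phi(x)=c_0+\sum_{i=1}^M c_i\,\rho(w_i\cdot x+t_i).
\end{equation}
It is thus a sum of $M+1$ \emph{ridge functions}, that is, functions $u(\omega\cdot x)$ with a direction $\omega\in\Sp^{d-1}$ and a profile $u:\R\to\R$.

\begin{definition}
Let $\Omega\subset\R^d$, $\cC\subset L^2(\Omega)$, and $L\ge2$. The \emph{effective $L$-layer rate} $\gamma_L^{\eff}(\cC,\rho)$ is the supremum of all $\gamma\ge0$ for which there is a polynomial $\pi$ with
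\[
\sup_{f\in\cC}\ \inf_{\Phi\in\cNN^\pi_{L,M,d,\rho}}\|f-\Phi\|_{L^2(\Omega)}\in\mathcal O(M^{-\gamma}),\qquad M\to\infty.
\]
The \emph{unrestricted $L$-layer rate} $\gamma_L^\ast(\cC,\rho)$ is defined in the same way with $\cNN_{L,M,d,\rho}$.
\end{definition}

The \emph{optimal exponent} $\gamma^\ast(\cC)$ is the supremum of all $\gamma$ such that the elements of $\cC$ can be encoded to accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-1/\gamma})$ bits. By \cite[Theorem 3.4]{BGKP},
\begin{equation}\label{eq:BGKP}
\gamma_L^{\eff}(\cC,\rho)\le\gamma^\ast(\cC)\quad\text{for all }L,
\end{equation}
provided that $\Omega$ is bounded and $\rho$ is Lipschitz or has a polynomially bounded derivative.

\subsection{Cartoon-Like Functions}

Throughout, $d\ge2$, $n:=d-1$, and $\Omega\supset(-1,1)^d$ is bounded. Points are written as $x=(y,z)\in\R^n\times\R$, and $\B_r$ is the open ball of radius $r$ about the origin.

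\begin{definition}
Let $\beta\ge1$ and $\nu>0$. The class $\cE^\beta_d$ of \emph{$\beta$-cartoon-like functions} consists of all $f=f_0+\chi_Bf_1$ with the following properties. The functions $f_0,f_1$ are supported in $(-1,1)^d$ and have $C^\beta$ norm at most $\nu$. In every ball of radius $1/\nu$ centered in $[-1,1]^d$, the set $B\subset[-1,1]^d$ agrees, in suitably rotated coordinates, with a subgraph $\{z\le b(y)\}$, where $\|b\|_{C^\beta(\R^n)}\le\nu$.
\end{definition}

We fix $\nu$ sufficiently large in terms of $d$ and $\beta$. Our lower bounds use only the characteristic functions of a ball and of small $C^\beta$ perturbations of one fixed smooth domain, so they are insensitive to the usual variations of this definition. It is known that
\begin{equation}\label{eq:optexp}
\gamma^\ast(\cE^\beta_d)=\frac{\beta}{2(d-1)};
\end{equation}
see \cite{Don01} and \cite[Theorem 6.3]{BGKP} for the plane, and \cite{PV18} for general $d$ and $\beta$.

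\subsection{Previous Work}

For $d=2$ and $1\le\beta\le2$, the exponent \eqref{eq:optexp} is attained by three-layer networks with a smoothed ReLU \cite[Theorem 6.8 and Remark 6.10]{BGKP}. Petersen and Voigtlaender \cite{PV18} attain it for all $d$ and $\beta$ with ReLU networks of fixed depth. They also show that this depth has to grow with $\beta/d$, because piecewise linear functions approximate curved ones slowly. The framework of \cite{BGKP} is developed further in \cite{EPGB}.

For two layers, Chui, Li, and Mhaskar \cite{CLM} showed that localized approximation with a fixed number of threshold neurons is impossible. Petrushev \cite{Pet98} obtained the rate $s/d$ for functions with $s$ derivatives in $L^2$, which gives the exponent $1/(2d)$ for cartoon-like functions. Ridgelets are very efficient for flat interfaces \cite{Can01} and lose their advantage over wavelets for smooth curved ones \cite{CD99}. Oskolkov \cite{Osk} for $d=2$, and Konovalov, Leviatan, and Maiorov \cite{KLM} in general, showed that on radial functions $M$ arbitrary ridge functions do no better than polynomials of degree $\mathcal O(M^{1/(d-1)})$. For the characteristic function of a ball this limits the exponent to $1/(2(d-1))$. These results place the two-layer rate of $\cE^\beta_d$ between $1/(2d)$ and $1/(2(d-1))$, which is between $1/4$ and $1/2$ in the plane. We know of no sharper bound for $\beta<2$. Neither description complexity nor the number of ridge directions can provide one, by \eqref{eq:optexp} and Remark~\ref{rem:MP}.

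Depth separation in growing dimension goes back to Eldan and Shamir \cite{ES}; see \cite{SS} for characteristic functions of balls and \cite{ZR} for recent results with unrestricted weights. From \cite{ES} we take the observation that a ridge function multiplied by a window has its spectrum near a line.

Closest to our lower bound is the work of Wang \cite{Wang}, who determines the exponent of shallow ReLU$^k$ networks on critical Besov balls. One of the lower bounds there counts the cells in the space of directions and biases that contain a neuron. It concerns a fixed activation function and outer weights of bounded $\ell^1$ norm. A general activation function is not localized in the bias, and unbounded weights permit arbitrary cancellation, so our two settings need different arguments.

\subsection{Contributions}

Define
\begin{equation}\label{eq:gsh}
\gsh(\beta,d):=
\begin{cases}
\dfrac1{2d}, & 1\le\beta\le 2-\dfrac2d,\\[2mm]
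\dfrac{\beta}{4(d-1)}, & 2-\dfrac2d\le\beta\le2,\\[2mm]
\dfrac1{2(d-1)}, & \beta\ge2.
\end{cases}
\end{equation}

\begin{itemize}
\item \emph{The exact two-layer rate.} We show that the two-layer rate of $\cE^\beta_d$ is $\gsh(\beta,d)$. In the middle range, which for $d=2$ is the entire range treated in \cite{BGKP}, this is half the optimal exponent. Below the threshold $2-2/d$, a two-layer network gains nothing from additional smoothness of the interface.

\item \emph{A lower bound for all activation functions.} With polynomially bounded weights, no activation function covered by \eqref{eq:BGKP} exceeds this rate.

\item \emph{Unrestricted weights.} For piecewise polynomial activation functions, such as the ReLU used in the experiments of \cite{BGKP}, the rate is the same when the weights are arbitrary real numbers.

\item \emph{Minimal depth.} For $1\le\beta\le2$ and both families of activation functions studied in \cite{BGKP}, the least number of layers that attains the optimal exponent is three.
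\end{itemize}

\subsection{Outline of the Paper}

Section~\ref{sec:results} contains the precise statements. Section~\ref{sec:lower} develops two general lower bounds for two-layer networks, and Section~\ref{sec:whitney} constructs the interfaces to which we apply them. The matching upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:three} treats three layers.

\section{The Two-Layer Approximation Rate}\label{sec:results}

\subsection{Choice of Activation Function}

The lower bound needs only mild regularity of $\rho$. The upper bounds need $\rho$ to reproduce a step or a ramp. We write $t_+:=\max\{t,0\}$.

\begin{definition}
A function $\rho:\R\to\R$ is \emph{regular} if there are $C,\alpha>0$ with
\[
|\rho(s)-\rho(t)|\le C(1+|s|+|t|)^C|s-t|^\alpha\quad\text{for all }s,t\in\R.
\]
It \emph{generates steps} if there are $r\in\N$ and a polynomial $\pi$ such that, for every $\varepsilon\in(0,1)$, some function $c_0+\sum_{i=1}^rc_i\rho(w_it+t_i)$ with weights bounded by $\pi(1/\varepsilon)$ is within $\varepsilon$ of $\chi_{[0,\infty)}$ in $L^2([-1,1])$. It \emph{generates ramps} if the same holds for $t_+$ in $L^\infty([-1,1])$.
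\end{definition}

All activation functions covered by \eqref{eq:BGKP} are regular. A difference quotient shows that a function which generates ramps also generates steps. The logistic function and $\tanh$ generate steps.

Both families considered in \cite[Section 5.1]{BGKP} are regular and generate ramps. An \emph{admissible smooth} function is a nonnegative $C^\infty$ function that agrees with $t_+$ outside an interval $[0,t_0]$, so that $\mu^{-1}\rho(\mu t)=t_++\mathcal O(\mu^{-1})$. A \emph{strongly sigmoidal} function of order $k\ge2$ has a polynomially bounded derivative and satisfies $|\rho(t)-t_+^k|\le C(1+|t|)^{k-a}$ for some $a\in(0,1]$. Hence $\mu^{-k}\rho(\mu t)=t_+^k+\mathcal O(\mu^{-a})$ on bounded intervals, and a difference quotient of order $k-1$ yields a ramp.

\subsection{Main Results}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\beta\ge1$, and $\gamma>\gsh(\beta,d)$.
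\begin{itemize}
\item[(i)] If $\rho$ is regular, there is a set $B$ with $\chi_B\in\cE^\beta_d$ such that, for every polynomial $\pi$,
\[
\inf_{\Phi\in\cNN^\pi_{2,M,d,\rho}}\|\chi_B-\Phi\|_{L^2(\Omega)}\ge M^{-\gamma}\quad\text{for all sufficiently large }M.
\]
\item[(ii)] If $\rho$ is piecewise polynomial with finitely many pieces, the same conclusion holds with the infimum taken over all of $\cNN_{2,M,d,\rho}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $\beta\ge1$, and let $\rho$ generate steps. There are $C>0$ and a polynomial $\pi$ such that, for all $M\ge2$,
\[
\sup_{f\in\cE^\beta_d}\ \inf_{\Phi\in\cNN^\pi_{2,M,d,\rho}}\|f-\Phi\|_{L^2(\Omega)}\le
\begin{cases}
CM^{-1/2}\log M,& d=2\text{ and }\beta\ge2,\\
CM^{-\gsh(\beta,d)},&\text{otherwise.}
\end{cases}
\]
\end{theorem}

Together with the elementary Proposition~\ref{prop:three} below, \eqref{eq:BGKP}, and \eqref{eq:optexp}, these theorems give the following.

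\begin{corollary}\label{cor:main}
Let $\rho$ be regular and generate steps. Then
\[
\gamma_2^{\eff}(\cE^\beta_d,\rho)=\gsh(\beta,d)<\gamma^\ast(\cE^\beta_d).
\]
For $\rho(t)=t_+^k$, $k\in\N$, also $\gamma_2^\ast(\cE^\beta_d,\rho)=\gsh(\beta,d)$. If $\rho$ generates ramps and $1\le\beta\le2$, then $\gamma_3^{\eff}(\cE^\beta_d,\rho)=\gamma^\ast(\cE^\beta_d)$.
\end{corollary}

\begin{remark}\label{rem:MP}
The bound on the weights in Theorem~\ref{thm:lower}(i) cannot be dropped when $\beta<2$. Polynomials of degree $m$ approximate cartoon-like functions with error $\mathcal O(m^{-1/2})$, and they are sums of $\mathcal O(m^{d-1})$ ridge polynomials. Following Maiorov and Pinkus \cite{MP}, one can place affinely rescaled copies of all polynomials with rational coefficients on disjoint intervals in the graph of an admissible smooth $\rho$. For this $\rho$ we have $\gamma_2^\ast(\cE^\beta_d,\rho)\ge1/(2(d-1))$.
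\end{remark}

\begin{remark}
For the spline used in \cite[Theorem 6.8]{BGKP} and sigmoidal order $k\ge66$, the depth formula in \cite[Theorem 5.4]{BGKP} evaluates to $2$. Corollary~\ref{cor:main} shows that this number cannot include the output layer.
\end{remark}

\section{Fundamental Bounds on Two-Layer Networks}\label{sec:lower}

Lower bounds on description complexity are usually obtained by embedding a hypercube $\{\pm1\}^N$ in the function class \cite{Don01}. They show that about $N$ edges are needed. In this section we add a parameter $\kappa$, which measures how strongly the hypercube correlates with ridge functions, and show that a two-layer network needs about $N/\kappa$ edges.

\subsection{Test Configurations}

All functions are real-valued. On $\R^m$ we use $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$ and the homogeneous norms
\[
\|g\|_s^2:=(2\pi)^{-m}\int|\xi|^{2s}|\hat g(\xi)|^2d\xi,\qquad s\in\R,
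\]
so that $\|\cdot\|_0$ is the $L^2$ norm. The Radon transform $\cR g(\omega,t)$ is the integral of $g$ over the hyperplane $\{\omega\cdot x=t\}$. Its Fourier transform in $t$ is $\tau\mapsto\hat g(\tau\omega)$. Polar coordinates therefore give
\begin{equation}\label{eq:planch}
\int_{\Sp^n}\|\cR g(\omega,\cdot)\|_{s+n/2}^2\,d\omega=2(2\pi)^n\|g\|_s^2.
\end{equation}

\begin{definition}\label{def:config}
Fix $\eta\in(0,1/4)$, an integer $k\ge d+2$, and $A\ge1$. Let $K\ge2$, $N\in\N$, $\kappa>0$, and $\varepsilon\ge1/K$ satisfy
\[
K^{(2d+8)\eta}\le N/\kappa\le K^d.
\]
A \emph{$(K,N,\kappa,\varepsilon)$-configuration} consists of functions $\psi_1,\dots,\psi_N\in C_c^\infty(\B_{1/2})$ and functions $f_\sigma\in L^2(\R^d)$, $\sigma\in\{\pm1\}^N$, supported in $\B_{1/2}$, with the following properties. Writing $g_a:=\sum_ia_i\psi_i$, we have for all $a\in\R^N$, $|s|\le k$, $\omega\in\Sp^n$, and all $\sigma$,
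\begin{itemize}
\item[(T1)] $\|g_a\|_s\le AK^s|a|$,
\item[(T2)] $\|\cR g_a(\omega,\cdot)\|_s\le A\sqrt\kappa\,K^s|a|$,
\item[(T3)] $\langle f_\sigma,g_\sigma\rangle\ge\varepsilon\sqrt N$,
\item[(T4)] $\|f_\sigma(\cdot+v)-f_\sigma\|_0\le AK^\eta\varepsilon$ for $|v|\le1/K$.
\end{itemize}
We put $M_0:=K^{-(2d+8)\eta}N/\kappa$, so that $1\le M_0\le K^d$.
\end{definition}

In this section, the constants $C,c>0$ and the meaning of ``$K$ large'' depend only on $d,\eta,k,A$ and on the parameters $p$ and $l$ in the two propositions below. Probabilities refer to a uniformly random $\sigma$.

We record three consequences of the definition. Let $P$ be the orthogonal projection onto the frequencies $|\xi|\ge K^{1-\eta}$, and let $\tn{h}:=\|h\|_0+K\|h\|_{-1}$. Averaging the square of (T4) over $v$ shows that $\min\{1,|\xi|/K\}\hat f_\sigma(\xi)$ has $L^2$ norm at most $CK^\eta\varepsilon$. Hence
\begin{equation}\label{eq:fsmooth}
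|\langle f_\sigma,h\rangle|\le CK^\eta\varepsilon\,\tn{h}
\qquad\text{and}\qquad
\|Pf_\sigma\|_0\le CK^{2\eta}\varepsilon.
\end{equation}
Moreover, (T1) with $s=-3$ gives
\begin{equation}\label{eq:low}
\tn{g_\sigma-Pg_\sigma}\le\big(K^{3(1-\eta)}+K^{1+2(1-\eta)}\big)\|g_\sigma\|_{-3}\le CK^{-2\eta}\sqrt N.
\end{equation}

\subsection{Arbitrary Activation Functions}

The first bound assumes nothing about the shape of the neurons. They may even have different activation functions.

\begin{proposition}\label{prop:bits}
Let $p>0$ and consider a $(K,N,\kappa,\varepsilon)$-configuration with $K$ large. Let $\cG$ be a set of at most $K^p$ ridge functions, each of norm at most $K^p$ in $L^2(\B_1)$. With probability at least $1-1/K$, every sum $\Phi$ of at most $M_0$ elements of $\cG$, repetitions allowed, satisfies
\[
\|f_\sigma-\Phi\|_{L^2(\B_1)}\ge\frac{\varepsilon}{4A}.
\]
\end{proposition}

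\begin{proof}
\emph{Step 1: Sectors.} Measure the distance between directions by $\min\{|\omega-\omega'|,|\omega+\omega'|\}$. Put $r:=K^{2\eta-1}$ and choose a maximal $r$-separated set $\omega_1,\dots,\omega_S$, so that $S\le CK^n$. Partition $\Sp^n$ into centrally symmetric sets $\Theta_j$ whose points are within distance $r$ of $\omega_j$. Let $P_j$ be the orthogonal projection onto the frequencies with $|\xi|\ge K^{1-\eta}$ and $\xi/|\xi|\in\Theta_j$. Then $P=\sum_jP_j$. Polar coordinates and (T2) with $s=n/2$ give
\begin{equation}\label{eq:sector}
\|P_jg_a\|_0^2\le Cr^n\kappa K^n|a|^2=\kappa'|a|^2,\qquad\kappa':=CK^{2n\eta}\kappa.
\end{equation}

\emph{Step 2: A neuron acts in boundedly many sectors.} Fix $\vartheta\in C_c^\infty(\B_1)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $\B_{1/2}$. Fix a direction $\omega$ for each $u\in\cG$, and call $u$ \emph{adjacent} to $j$ if $\omega$ is within distance $2r$ of $\omega_j$. Each $u$ is adjacent to at most $C$ indices.

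Let $\Delta_\perp$ be the Laplacian in the directions orthogonal to $\omega$. For every $m\in\N$ we have $\Delta_\perp^m(\vartheta u)=u\,\Delta_\perp^m\vartheta$ in the sense of distributions. If $u$ is not adjacent to $j$, every frequency retained by $P_j$ has distance at least $K^{1-\eta}r/2=K^\eta/2$ from the line $\R\omega$. Therefore
\begin{equation}\label{eq:leak}
\|P_j(\vartheta u)\|_0\le C_mK^{p-2m\eta}\quad\text{for all }m\in\N,\text{ if $u$ is not adjacent to }j.
\end{equation}

\emph{Step 3: Counting in each sector.} If $v=P_jv$, then \eqref{eq:sector} gives
\[
\sum_i\langle v,\psi_i\rangle^2=\sup_{|a|=1}\langle v,P_jg_a\rangle^2\le\kappa'\|v\|_0^2.
\]
Put $p':=p+d+1$. By Hoeffding's inequality, for fixed $v$ and $m\ge1$ the estimate
\begin{equation}\label{eq:hoeff}
\langle v,g_\sigma\rangle\le(2p'\kappa'm\log K)^{1/2}\,\|v\|_0
\end{equation}
fails with probability at most $K^{-p'm}$. We require \eqref{eq:hoeff} for all $j$, all $m\ge1$, and all $v=P_j(\vartheta(u_1+\dots+u_m))$ with $u_1,\dots,u_m\in\cG$. The total probability of failure is at most $S\sum_{m\ge1}K^{(p-p')m}\le1/K$. Fix $\sigma$ for which all these estimates hold.

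\emph{Step 4: Summation over the sectors.} Suppose that $\Phi$ is a sum of at most $M_0$ elements of $\cG$ with $\|f_\sigma-\Phi\|_{L^2(\B_1)}<\varepsilon/(4A)$. Since $\vartheta f_\sigma=f_\sigma$, we also have $\|f_\sigma-\vartheta\Phi\|_0<\varepsilon/(4A)$.

Let $\Phi_j$ be the sum of the terms of $\Phi$ adjacent to $j$, let $m_j$ be their number, and put $v_j:=P_j(\vartheta\Phi_j)$. Then $\sum_jm_j\le CM_0$. By \eqref{eq:leak}, the orthogonal sum $v:=\sum_jv_j$ satisfies $\|v-P(\vartheta\Phi)\|_0\le K^{-2}\le\varepsilon/K$. Hence $\|v-Pf_\sigma\|_0\le\varepsilon/(3A)$. From (T1), (T3), \eqref{eq:fsmooth}, and \eqref{eq:low} we obtain
\[
\|v\|_0\le CK^{2\eta}\varepsilon,\qquad
\langle v,g_\sigma\rangle\ge\Big(1-CK^{-\eta}-\frac13\Big)\varepsilon\sqrt N\ge\frac12\varepsilon\sqrt N.
\]
On the other hand, $v_j=0$ if $m_j=0$. So \eqref{eq:hoeff} and the Cauchy--Schwarz inequality give
\[
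\langle v,g_\sigma\rangle\le C(\kappa'\log K)^{1/2}\sum_j\sqrt{m_j}\,\|v_j\|_0
\le C(\kappa'M_0\log K)^{1/2}\|v\|_0
\le CK^{-3\eta}(\log K)^{1/2}\,\varepsilon\sqrt N.
\]
For large $K$ this is a contradiction.
\end{proof}

\subsection{Unrestricted Weights}

With unbounded weights there are no bits to count, and the small terms in \eqref{eq:leak} cannot be neglected. For piecewise polynomial profiles we instead perturb $g_\sigma$ so that it becomes exactly orthogonal to every neuron of the network.

\begin{proposition}\label{prop:knots}
Let $l\in\N$ and consider a $(K,N,\kappa,\varepsilon)$-configuration with $k\ge2l+d$ and $K$ large. There is an event of probability at least $1-1/K$, independent of the choice of the $f_\sigma$, on which the following holds. If $\Phi$ is a finite sum of ridge functions whose profiles are piecewise polynomials of degree less than $2l$, with at most $M_0$ breakpoints in total, then
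\[
\|f_\sigma-\Phi\|_{L^2(\B_1)}\ge\frac{\varepsilon}{4A}.
\]
\end{proposition}

The proof needs two lemmas. A polynomial in $(\omega,t)\in\R^d\times\R$ is called \emph{even} if it is invariant under $(\omega,t)\mapsto(-\omega,-t)$. The first lemma is a reproducing kernel construction, dual to lower bounds for quadrature formulas of the kind proved by Vyb\'iral \cite{Vyb}.

\begin{lemma}\label{lem:vanish}
Let $Y\subset\Sp^n\times[-1,1]$ be finite and $D\in\N$. There is an even polynomial $U$ of degree at most $4D$ such that $U=0$ on $Y$, $0\le U\le1$ on $\Sp^n\times[-1,1]$, and
\[
\int_{\Sp^n}\int_{-1}^1(1-U)\,dt\,d\omega\le C_d\,\frac{\#Y}{D^d}.
\]
\end{lemma}

\begin{proof}
Write the points of $\Sp^n\times\Sp^1$ as $(\omega,t,t')$ and use the uniform probability measure. Let $X$ be the space of restrictions of polynomials of degree at most $D$ in $\omega$ and at most $D$ in $(t,t')$. Then $\dim X\ge c_dD^d$. The group $O(d)\times O(2)$ acts transitively and preserves $X$. Hence the squares of the elements of an orthonormal basis of $X$ sum to the constant $\dim X$.

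Let $X_0\subset X$ be the subspace of functions that vanish at all $(\omega,t,t')$ with $(\omega,t)\in Y\cup(-Y)$. Its codimension is at most $4\#Y$. For an orthonormal basis $(e_i)$ of $X_0$, put $U:=\sum_ie_i^2/\dim X$. Then $0\le U\le1$, $U$ vanishes at the given points, and the mean of $1-U$ is at most $4\#Y/\dim X$.

The function $U$ does not depend on the choice of basis. It is therefore invariant under $t'\mapsto-t'$ and $(\omega,t)\mapsto(-\omega,-t)$, both of which preserve $X_0$. Average a polynomial representing $U$ over these symmetries and substitute $t'^2=1-t^2$. The result is an even polynomial in $(\omega,t)$ of degree at most $4D$. Finally, the distribution of $t$ has density at least $1/\pi$ on $(-1,1)$.
\end{proof}

The second lemma allows us to multiply a Radon transform by a polynomial without enlarging the support of the underlying function. This matters because we have no control over the network outside $\Omega$.

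\begin{lemma}\label{lem:mult}
Let $F\in C_c^\infty(\B_{3/4})$ and let $V$ be an even polynomial of degree at most $2j$. Then $V\cdot\cR(\Delta^jF)=\cR G$ for some $G\in C_c^\infty(\B_{3/4})$.
\end{lemma}

\begin{proof}
We use the identities
\[
\cR(\partial_iF)=\omega_i\partial_t\cR F,\qquad
\cR(\Delta F)=\partial_t^2\cR F,\qquad
\cR(x\cdot\nabla F+nF)=t\partial_t\cR F.
\]
The last one follows by differentiating $\cR[F(\mu\,\cdot)](\omega,t)=\mu^{-n}\cR F(\omega,\mu t)$ at $\mu=1$. For a monomial $\omega^\alpha t^m$ with $|\alpha|+m=2i\le2j$, we get
\[
\omega^\alpha t^m\,\cR(\Delta^jF)=t^m\partial_t^m\,\cR(\partial^\alpha\Delta^{j-i}F).
\]
Since $t^m\partial_t^m$ is a polynomial in $t\partial_t$, the right-hand side is the Radon transform of a differential operator applied to $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:knots}]
\emph{Step 1: Creating vanishing moments.} Put $D:=\lceil K^{1-2\eta}\rceil$ and $E:=5lD$. Fix a radial $\phi\in C_c^\infty(\B_{1/4})$ with $0\le\hat\phi\le1=\hat\phi(0)$, and let $H$ be the Fourier multiplier with symbol $(1-\hat\phi(\xi/E))^E$.

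Let $\Gamma$ be the fundamental solution of the Laplacian and $\phi_E:=E^d\phi(E\,\cdot)$. By the mean value property, the integrable function $\Gamma-\Gamma*\phi_E$ is supported in $\B_{1/(4E)}$. Its Laplacian has Fourier transform $1-\hat\phi(\xi/E)$. Convolving $g_a$ with this function $E$ times, we find
\[
Hg_a=\Delta^EF_a,\qquad F_a\in C_c^\infty(\B_{3/4}),
\]
with $F_a$ linear in $a$. The symbol of $\mathrm{Id}-H$ lies between $0$ and $\min\{1,E\hat\phi(\xi/E)\}$. By the rapid decay of $\hat\phi$, it is at most $1/K$ for $|\xi|\ge K^{1-\eta}$. Thus \eqref{eq:low} and (T1) yield
\begin{equation}\label{eq:H}
\tn{g_\sigma-Hg_\sigma}\le CK^{-2\eta}\sqrt N.
\end{equation}

\emph{Step 2: The Radon transform is spread out.} Put $Q_a:=\cR(\Delta^{E-l}F_a)$, so that $\partial_t^{2l}Q_a=\cR(Hg_a)$. As the symbol of $H$ is bounded by $1$, (T2) gives
\[
|Q_a(\omega,t)|^2\le\|Q_a(\omega,\cdot)\|_0\,\|Q_a(\omega,\cdot)\|_1\le A^2\kappa K^{1-4l}|a|^2.
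\]
Let $p:=2d/\eta$. Khintchine's inequality now gives $\mathbb E|Q_\sigma(\omega,t)|^p\le C(\kappa K^{1-4l})^{p/2}$ at every point. By Markov's inequality,
\begin{equation}\label{eq:flat}
\|Q_\sigma\|_{L^p(\Sp^n\times[-1,1])}\le K^{\eta/2}(\kappa K)^{1/2}K^{-2l}
\end{equation}
holds except with probability $CK^{-d}\le1/K$. This is the event in the statement. Fix such a $\sigma$ and write $Q:=Q_\sigma$.

\emph{Step 3: Annihilating the network.} Let $Y$ be the set of all $(\omega,t)$ with $|t|\le1$ such that $t$ is a breakpoint of a term of $\Phi$ with direction $\omega$. Take $U$ from Lemma~\ref{lem:vanish} and put $V:=U^{2l}$. Its degree is at most $8lD\le2(E-l)$. By Lemma~\ref{lem:mult}, $VQ=\cR G$ with $G\in C_c^\infty(\B_{3/4})$. Define $g':=\Delta^lG$. For each term $u(\omega\cdot x)$ of $\Phi$,
\[
\int u(\omega\cdot x)g'(x)\,dx=\int u(t)\,\partial_t^{2l}(VQ)(\omega,t)\,dt=0.
\]
Indeed, we may integrate by parts $2l$ times between consecutive breakpoints. There $u^{(2l)}=0$, and the boundary terms disappear because $VQ(\omega,\cdot)$ vanishes to order $2l$ at each breakpoint. Hence $\langle\Phi,g'\rangle=0$.

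\emph{Step 4: The perturbation is small.} Put $W:=(1-V)Q$, $r:=2l+n/2$, and $[W]_s^2:=\int_{\Sp^n}\|W(\omega,\cdot)\|_s^2\,d\omega$. We have $0\le1-V\le\min\{1,2l(1-U)\}$. H\"older's inequality, Lemma~\ref{lem:vanish}, and \eqref{eq:flat} give
\[
[W]_0\le C\|Q\|_{L^p}\Big(\frac{M_0}{D^d}\Big)^{\frac12-\frac1p}
\le CK^{\eta}\Big(\frac{\kappa KM_0}{D^d}\Big)^{\frac12}K^{-2l}
\le CK^{-3\eta}K^{-r}\sqrt N.
\]
Here we used $(D^d/M_0)^{1/p}\le K^{d/p}=K^{\eta/2}$.

Next, \eqref{eq:planch} and (T1) show that $[Q]_j=C\|Hg_\sigma\|_{j-r}\le CK^{j-r}\sqrt N$ for $0\le j\le2r$. On $|t|\le3/4$, which contains the support of $Q$, Bernstein's inequality for algebraic polynomials gives $|\partial_t^j(1-V)|\le CK^j$ for $0\le j\le 2r$. Since $2r$ is an integer, the Leibniz rule yields $[W]_{2r}\le CK^r\sqrt N$. Interpolating between $[W]_0$ and $[W]_{2r}$, we obtain
\[
[W]_s\le CK^{-3\eta/2}K^{s-r}\sqrt N,\qquad0\le s\le r.
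\]
Now $\cR(Hg_\sigma-g')=\partial_t^{2l}W$. By \eqref{eq:planch} and \eqref{eq:H},
\[
\tn{g_\sigma-g'}\le\tn{g_\sigma-Hg_\sigma}+C\big([W]_r+K[W]_{r-1}\big)\le CK^{-3\eta/2}\sqrt N.
\]
For large $K$, (T1), (T3), and \eqref{eq:fsmooth} therefore give $\|g'\|_0\le2A\sqrt N$ and $\langle f_\sigma,g'\rangle\ge\varepsilon\sqrt N/2$. As $g'$ is supported in $\B_1$ and orthogonal to $\Phi$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Interfaces with Many Distinct Tangent Planes}\label{sec:whitney}

We will take the $\psi_i$ to be thin oscillating plates along the interface. To make $\kappa$ small, no hyperplane should be almost tangent to many of the plates. We arrange this by a self-affine construction modeled on Whitney's counterexample to the Morse--Sard theorem in low regularity \cite{Whi}. In the first two subsections we assume
\[
2-\frac2d<\beta<2.
\]
In particular, $\beta>1$.

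\subsection{A Whitney-Type Construction}

Let $I:=[-1/2,1/2]^n$. For an affine function $\ell$ on $\R^n$, put
\[
\|\ell\|:=\max_I|\ell|=|\ell(0)|+\tfrac12|\nabla\ell|_1.
\]
Let $q$ be a large integer and $\lambda:=1/(2q)$. Divide $I$ into $q^n$ cubes of side $1/q$. Number their centers $y_1,\dots,y_{q^n}$ so that consecutive cubes share a face. The smaller cubes $I_i:=y_i+\lambda I$ are disjoint and lie in the interior of $I$.

Given affine functions $\ell_1,\dots,\ell_{q^n}$, define
\[
(T_i\ell)(y):=\lambda^{-\beta}(\ell-\ell_i)(y_i+\lambda y).
\]
For a word $w=i_1\dots i_J$ of length $|w|=J$ in the letters $1,\dots,q^n$, let $T_w:=T_{i_J}\circ\dots\circ T_{i_1}$. The number $\|T_w\ell\|$ will measure how far the graph of $\ell$ is from being tangent to the plate indexed by $w$.

\begin{lemma}\label{lem:whitney}
For all sufficiently large $q$ there are affine functions $\ell_i$ with $\|\ell_i\|\le1$ such that the following holds. For every affine $\ell$, every word $w$, and all integers $J,j\ge0$,
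\begin{equation}\label{eq:count}
\|\ell\|\le2+\|T_w\ell\|
\qquad\text{and}\qquad
\#\{w':|w'|=J,\ \|T_{w'}\ell\|\le2^j\}\le q^{nj}.
\end{equation}
\end{lemma}

\begin{proof}
Split $1,\dots,q^n$ into at most $1+Cq^{n-\beta}$ blocks of consecutive indices, each of length at most $\lambda^{-\beta}/38$. The unit ball of $|\cdot|_1$ in $\R^n$ contains $cq^{n(\beta-1)}$ points at mutual distance at least $13\lambda^{\beta-1}$. Here $C$ and $c$ do not depend on $q$. Our assumption on $\beta$ says that $n(\beta-1)>\max\{0,n-\beta\}$. For large $q$ we can therefore assign a different one of these points, say $\theta$, to each block. If $i$ is the $m$-th index of its block, put
\[
\ell_i(y):=\theta\cdot y+19m\lambda^\beta.
\]
Then $\|\ell_i\|\le1$.

We claim that, for each $\ell$, at most one index $i$ satisfies $\|T_i\ell\|\le3$. This inequality implies
\[
|(\ell-\ell_i)(y_i)|\le3\lambda^\beta,\qquad|\nabla(\ell-\ell_i)|_1\le6\lambda^{\beta-1}.
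\]
If it holds for two indices $i\ne i'$, the slopes of $\ell_i$ and $\ell_{i'}$ differ by at most $12\lambda^{\beta-1}$. So $i$ and $i'$ lie in the same block. Since $|y_i-y_{i'}|_\infty\le2\lambda|i-i'|$, we obtain
\[
19\lambda^\beta|i-i'|=|(\ell_i-\ell_{i'})(y_{i'})|\le6\lambda^\beta+12\lambda^\beta|i-i'|,
\]
which is impossible.

Next, for large $q$,
\[
\|\ell\|\le1+|(\ell-\ell_i)(y_i)|+|\nabla(\ell-\ell_i)|_1\le1+2\lambda^{\beta-1}\|T_i\ell\|\le1+\tfrac12\|T_i\ell\|.
\]
Hence, if $\tilde w$ arises from $w$ by deleting the last $m$ letters, then $\|T_{\tilde w}\ell\|\le2+2^{-m}\|T_w\ell\|$. This gives the first assertion. If $|w|=J$ and $\|T_w\ell\|\le2^j$, then all prefixes $\tilde w$ of length at most $J-j$ satisfy $\|T_{\tilde w}\ell\|\le3$. By the claim and induction, $\ell$ determines these prefixes. At most $j$ letters of $w$ remain free.
\end{proof}

From now on, constants may depend on $q$. Choose a further closed cube $I_\ast$ in the interior of $I$, disjoint from all $I_i$. Choose smooth functions $u_{+1},u_{-1}$, supported in the interior of $I$, with
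\[
u_{\pm1}=\ell_i\ \text{ on each }I_i,\qquad u_{\pm1}=\pm1\ \text{ on }I_\ast.
\]
For $w=i_1\dots i_J$ put $y_w:=\sum_{m=1}^J\lambda^{m-1}y_{i_m}$. Given signs $\sigma=(\sigma_w)$ indexed by all finite words, including the empty one, define
\begin{equation}\label{eq:b}
b_\sigma(y):=\sum_w\lambda^{\beta|w|}\,u_{\sigma_w}\big(\lambda^{-|w|}(y-y_w)\big).
\end{equation}
The terms with $|w|=j$ have disjoint supports, so the derivatives of order $m$ of their sum are $\mathcal O(\lambda^{j(\beta-m)})$. Since
\[
\sum_{j\ge0}\min\{\lambda^{j(\beta-1)},\lambda^{j(\beta-2)}t\}\le Ct^{\beta-1}\qquad\text{for }t>0,
\]
the functions $b_\sigma$ are uniformly bounded in $C^\beta(\R^n)$.

Fix a smooth closed domain $B_0\subset\B_{1/4}$ that agrees with $\{z\le0\}$ in a cube $[-c_1,c_1]^d\subset\B_{1/4}$. Let $B_\sigma$ be the set that equals $\{z\le c_2b_\sigma(y/c_1)\}$ in this cube and $B_0$ outside it. We choose $c_2\in(0,c_1/4)$ so small that the graph stays in $|z|\le c_1/2$ and $\chi_{B_\sigma}\in\cE^\beta_d$ for all $\sigma$. The perturbation of $B_0$ can be made arbitrarily small in $C^\beta$.

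\subsection{Test Functions Along the Interface}

\begin{proposition}\label{prop:config}
Let $\eta>0$ be sufficiently small, $k\ge d+2$, and $q$ sufficiently large in terms of $d,\beta,\eta$. There are $A,c>0$ such that the following holds for all large $J$, with $K:=\lambda^{-\beta J}$ and $N:=q^{nJ}$. Fix the signs $\sigma_w$ with $|w|\ne J$ arbitrarily. Then the functions $\chi_{B_\sigma}$, indexed by the remaining $N$ signs, are the functions $f_\sigma$ of a $(K,N,\kappa,\varepsilon)$-configuration with
\begin{equation}\label{eq:params}
N/\kappa\ge K^{2n/\beta-\eta},\qquad\varepsilon\ge cK^{-1/2-\eta/2}.
\end{equation}
The test functions do not depend on the fixed signs.
\end{proposition}

\begin{proof}
\emph{Step 1: The plates.} Put $h:=\lambda^J$ and define affine maps of $\R^d$ by
\[
S_i(y,z):=\big(y_i+\lambda y,\ \ell_i(y_i+\lambda y)+\lambda^\beta z\big),\qquad\Lambda(y,z):=(c_1y,c_2z).
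\]
For $w=i_1\dots i_J$ let $\Sigma_w:=\Lambda\circ S_{i_1}\circ\dots\circ S_{i_J}$. Each $S_i$ maps $I\times[-2,2]$ into $I_i\times[-2,2]$. The plates $\Sigma_w(I\times[-2,2])$ with $|w|=J$ are therefore disjoint and lie in $[-c_1,c_1]^d$. The linear part of $\Sigma_w$ is
\[
(y,z)\mapsto\big(c_1hy,\ c_2(h\,\theta_w\cdot y+z/K)\big),\qquad\theta_w=\sum_{m=1}^J\lambda^{(m-1)(\beta-1)}\nabla\ell_{i_m}.
\]
The $\theta_w$ are bounded, so its inverse has norm at most $CK$. Its determinant is $\mathsf v:=c_1^nc_2h^n/K$.

Two further properties follow by induction on $J$. First, $\Sigma_w$ maps the graph of $T_w\ell$ onto $\Lambda(\operatorname{graph}\ell)$. Second, \eqref{eq:b} gives $b_\sigma(y_i+\lambda y)=\ell_i(y_i+\lambda y)+\lambda^\beta b_{\sigma'}(y)$ for $y\in I$, where $\sigma'_{w'}:=\sigma_{iw'}$. Consequently,
\begin{equation}\label{eq:sub}
\Sigma_w(y,z)\in B_\sigma\iff z\le\sigma_w,\qquad(y,z)\in I_\ast\times[-2,2].
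\end{equation}

\emph{Step 2: Conditions (T3) and (T4).} Fix $m\in\N$ with $2^{m-1}>q^n$. Choose a smooth $\phi_1$ supported in $I_\ast$ with $\int\phi_1=1$, and $\phi_2\in C_c^\infty((-2,2))$ with $\phi_2^{(m+k-1)}(\pm1)=\pm1$. Put
\[
\psi(y,z):=\phi_1(y)\phi_2^{(m+k)}(z),\qquad\psi_w:=\mathsf v^{-1/2}\,\psi\circ\Sigma_w^{-1}.
\]
By \eqref{eq:sub}, $\langle\chi_{B_\sigma},\psi_w\rangle=\mathsf v^{1/2}\sigma_w$. So (T3) holds with
\[
\varepsilon:=(N\mathsf v)^{1/2}=c\,2^{-nJ/2}K^{-1/2}.
\]
We take $q$ so large that $2^n\le(2q)^{\beta\eta}$, which means $2^{nJ}\le K^\eta$. This gives the second bound in \eqref{eq:params}. Since the boundaries of the $B_\sigma$ are uniformly Lipschitz, $\|\chi_{B_\sigma}(\cdot+v)-\chi_{B_\sigma}\|_0^2\le C|v|$, and (T4) follows.

We will verify (T1) and (T2) with $\kappa:=h^n$. Then $N/\kappa=2^{-nJ}K^{2n/\beta}$. As $2n/\beta<d$, this yields the first bound in \eqref{eq:params} and the size conditions in Definition~\ref{def:config}.

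\emph{Step 3: Integrals over hyperplanes.} Let the functions $\varphi_w$ be supported in $I\times[-2,2]$, with derivatives of each order bounded uniformly in $w$ and $J$. Consider
\begin{equation}\label{eq:G}
G:=\mathsf v^{-1/2}\sum_{|w|=J}a_w\,(\partial_z^m\varphi_w)\circ\Sigma_w^{-1}.
\end{equation}
We claim that
\begin{equation}\label{eq:Gbound}
\|G\|_0\le C|a|,\qquad\|\cR G(\omega,\cdot)\|_0\le Ch^{n/2}|a|\quad\text{for all }\omega.
\end{equation}
The first estimate holds because the plates are disjoint. For the second we may assume $\omega_d\ne0$, by continuity. Let $R_w(t)$ be the integral of $(\partial_z^m\varphi_w)\circ\Sigma_w^{-1}$ over $\{\omega\cdot x=t\}$. Write this hyperplane as $\Lambda(\operatorname{graph}\ell)$, put $\ell':=T_w\ell$, and parametrize it by $y\mapsto\Sigma_w(y,\ell'(y))$. By the first part of \eqref{eq:count}, the area element is at most $Ch^n(1+\|\ell\|)\le Ch^n(1+\|\ell'\|)$. Thus
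\[
|R_w(t)|\le Ch^n(1+\|\ell'\|)\,\Big|\int(\partial_z^m\varphi_w)(y,\ell'(y))\,dy\Big|.
\]
The last integral is bounded. It vanishes unless $|\ell'|\le2$ somewhere on $I$, in which case $|\nabla\ell'|_1\ge\|\ell'\|-2$. Moreover, for every $\varphi\in C_c^\infty(\R^d)$ and $1\le j\le n$,
\[
(\partial_j\ell')\int(\partial_z\varphi)(y,\ell'(y))\,dy=-\int(\partial_j\varphi)(y,\ell'(y))\,dy.
\]
Applying this $m$ times with the largest $|\partial_j\ell'|$, we get $|R_w(t)|\le Ch^n(1+\|T_w\ell\|)^{1-m}$. The second part of \eqref{eq:count} and the choice of $m$ now give
\[
\sum_{|w|=J}|R_w(t)|\le Ch^n\sum_{j\ge0}q^{nj}2^{-j(m-1)}\le Ch^n.
\]
Also $\int|R_w(t)|\,dt\le C\mathsf v$. By the Cauchy--Schwarz inequality,
\[
\int\Big|\sum_wa_wR_w\Big|^2dt\le\sup_t\sum_w|R_w(t)|\cdot\sum_wa_w^2\int|R_w|\,dt\le Ch^n\mathsf v|a|^2,
\]
which proves \eqref{eq:Gbound}.

\emph{Step 4: Conditions (T1) and (T2).} By the chain rule, $K^{-k}\partial^\alpha g_a$ is of the form \eqref{eq:G} for every $|\alpha|=k$. Furthermore, $\partial_z(\varphi\circ\Sigma_w^{-1})=(K/c_2)(\partial_z\varphi)\circ\Sigma_w^{-1}$, so that $g_a=K^{-k}\partial_z^kG$ with $G$ of the form \eqref{eq:G}. For both choices of sign, it follows that
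\[
|\xi|^{\pm k}|\hat g_a(\xi)|\le CK^{\pm k}\sum_G|\hat G(\xi)|,
\]
with a sum over boundedly many functions of the form \eqref{eq:G}. Integrate the square of this inequality over $\R^d$, respectively over the line $\R\omega$, and use \eqref{eq:Gbound}. This gives (T1) and (T2) for $s=\pm k$. H\"older's inequality gives the intermediate values of $s$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In case (ii), choose $l$ such that the pieces of $\rho$ have degree less than $2l$. In case (i), put $l:=1$. Let $k:=2l+d$.

\emph{The range $2-2/d<\beta<2$.} Since $\gamma>\beta/(4n)$, we can choose $\eta$ so small that
\[
\mu:=\frac{2n}\beta-(2d+10)\eta\qquad\text{satisfies}\qquad\gamma\mu>\frac12+\eta.
\]
Let all signs $\sigma_w$ be independent and uniformly distributed. Consider the configurations of Proposition~\ref{prop:config} at the scale $K=\lambda^{-\beta J}$, and networks \eqref{eq:shallow} with $M\le K^\mu$. By \eqref{eq:params}, $M_0\ge K^\eta M$.

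In case (i), fix $p_0\in\N$ and consider all such networks with weights bounded by $K^{p_0}$. By the regularity of $\rho$, there is $p_1$ such that rounding the weights to multiples of $K^{-p_1}$ changes the network by at most $K^{-2}$ in $L^2(\B_1)$. For a suitable $p$, the rounded neurons and constants form a set $\cG$ as in Proposition~\ref{prop:bits}. This set depends only on $\rho$, $p_0$, and $J$. In case (ii), the network has at most $CM\le M_0$ breakpoints, so Proposition~\ref{prop:knots} applies.

In either case, condition on the signs with $|w|\ne J$. For large $J$ we find that, with probability at least $1-1/K$, all networks under consideration satisfy
\begin{equation}\label{eq:final}
\|\chi_{B_\sigma}-\Phi\|_{L^2(\Omega)}\ge\frac\varepsilon{4A}-K^{-2}\ge K^{-1/2-\eta}.
\end{equation}
The failure probabilities are summable in $J$. By the Borel--Cantelli lemma, almost every $\sigma$ has the property that, for each $p_0\in\N$, \eqref{eq:final} holds for all large $J$. Fix such a $\sigma$ and put $B:=B_\sigma$.

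Given a large $M$, take the least $J$ with $M\le K^\mu$. Then $K\le CM^{1/\mu}$. In case (i), $\pi(M)\le K^{p_0}$ for a $p_0$ that does not depend on $M$. Hence \eqref{eq:final} gives an error of at least $cM^{-(1/2+\eta)/\mu}\ge M^{-\gamma}$.

\emph{The range $1\le\beta\le2-2/d$.} Since $(2-2/d)/(4n)=1/(2d)<\gamma$, there is $\beta'\in(2-2/d,2)$ with $\beta'/(4n)<\gamma$. Use the construction for $\beta'$. For small $c_2$, the resulting set is also a small $C^\beta$ perturbation of $B_0$, so $\chi_B\in\cE^\beta_d$.

\emph{The range $\beta\ge2$.} Take for $B$ the closed ball of radius $1/4$. This case is known \cite{Osk,KLM}, and we include the short derivation from Section~\ref{sec:lower}. Let $K=2^J$, choose $\Psi\in C_c^\infty((-1,1))$ with $\Psi^{(2k-1)}(0)=1$, and put
\[
\psi_1(x):=K^{1/2-2k}\Delta^k\big[\Psi\big(K(|x|-1/4)\big)\big],\qquad f_{\pm1}:=\pm\chi_B.
\]
Then $\|\psi_1\|_s\le CK^s$ for $|s|\le2k$. Since $\psi_1$ is radial, \eqref{eq:planch} gives (T2) with $\kappa=K^{-n}$. Moreover, $\langle\chi_B,\psi_1\rangle=|\partial B|K^{-1/2}+\mathcal O(K^{-3/2})$. We obtain a configuration with $N=1$ and $\varepsilon=cK^{-1/2}$, which satisfies \eqref{eq:params} with $\beta$ replaced by $2$. An exceptional set of probability at most $1/K<1/2$ is now empty. The argument for the first range applies to $\chi_B$ and every $\gamma>1/(2n)$.
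\end{proof}

\section{Transitioning from Affine Atoms to Two-Layer Networks}\label{sec:upper}

In \cite{BGKP}, an affine image of a suitable bump function costs a bounded number of edges. With two layers we use a different measure of cost, namely an atomic norm with respect to $L^2$-normalized slabs. In this norm, an affine image of a bump costs at most a constant times the square root of its thickness.

\subsection{The Cost of an Affine Atom}

Fix $\delta\in(0,1]$. Let $\cA_\delta$ be the set of all functions
\[
x\mapsto\pm\max\{|E|,\delta\}^{-1/2}\chi_E(\omega\cdot x),
\]
where $\omega\in\Sp^n$ and $E$ is a bounded interval. Their norms in $L^2(\Omega)$ are bounded by a constant that depends only on $\Omega$. Let $\|\cdot\|_\cA$ be the gauge of the closed convex hull of $\cA_\delta$ in $L^2(\Omega)$. It is sublinear and lower semicontinuous, so it satisfies the triangle inequality for integrals as well as for sums. Constants below do not depend on $\delta$.

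We use Maurey's sampling lemma \cite{Pis}, in the form of \cite[Lemma 1]{Bar}. If $\|F\|_\cA\le V$, then for every $M\in\N$ there are $u_1,\dots,u_M\in\cA_\delta$ with
\begin{equation}\label{eq:maurey}
\Big\|F-\frac VM\sum_{i=1}^Mu_i\Big\|_{L^2(\Omega)}\le CVM^{-1/2}.
\end{equation}

\begin{proposition}\label{prop:atoms}
\begin{itemize}
\item[(i)] Let $\varphi$ range over a bounded subset of $C_c^\infty(\R^d)$. Let $v\in\R^d$ and let $S$ be an invertible matrix with operator norm $\|S\|\le C_0/\delta$. Then $\|\varphi(S\cdot{}-v)\|_\cA\le C\|S\|^{-1/2}$, where $C$ may depend on $C_0$ and on the bounded set.
\item[(ii)] If $\hat F$ is bounded and supported in $\{|\xi|\le K\}$, where $1\le K\le1/\delta$, then $\|F\|_\cA\le CK^{d/2}\|F\|_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u\in C^1(\R)$ and $s\ge\delta$. On an interval $E=[t_0,t_0+s)$ we have
\[
u\chi_E=u(t_0)\chi_E+\int_Eu'(t)\chi_{[t,t_0+s)}\,dt,\qquad|u(t_0)|\le\int_E\big(s^{-1}|u|+|u'|\big).
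\]
Let $E_s$ be the union of the intervals $[js,(j+1)s)$, $j\in\Z$, that meet $\{\omega\cdot x:x\in\Omega\}$. Summing over these intervals gives
\begin{equation}\label{eq:profile}
\|u(\omega\cdot x)\|_\cA\le\int_{E_s}\big(s^{-1/2}|u|+2s^{1/2}|u'|\big).
\end{equation}
Fourier inversion in polar coordinates reads
\begin{equation}\label{eq:ridge}
F(x)=\int_{\Sp^n}u_\omega(\omega\cdot x)\,d\omega,\qquad\hat u_\omega(\tau)=c_d|\tau|^n\hat F(\tau\omega).
\end{equation}

(i) Apply \eqref{eq:ridge} to $F=\varphi$. As $n\ge1$, the functions $\hat u_\omega$ and $\tau\hat u_\omega$ are bounded in $H^1(\R)$. Hence $\|u_\omega\|_{L^1}+\|u_\omega'\|_{L^1}\le C$. The ridge function $u_\omega(\omega\cdot(Sx-v))$ has the profile $t\mapsto u_\omega(\mu t-\omega\cdot v)$, where $\mu:=|S^T\omega|$. By \eqref{eq:profile} with $s:=\max\{1/\mu,\delta\}\le C/\mu$, its gauge is at most $C\mu^{-1/2}$. There is a unit vector $e$ with $|S^T\omega|\ge\|S\|\,|e\cdot\omega|$ for all $\omega$. Since $|e\cdot\omega|^{-1/2}$ is integrable over $\Sp^n$, the claim follows.

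(ii) We have $\|u_\omega'\|_0\le K\|u_\omega\|_0$ and $\int\|u_\omega\|_0^2\,d\omega\le CK^n\|F\|_0^2$. For $s=1/K$ the set $E_s$ has bounded length, so \eqref{eq:profile} gives $\|u_\omega(\omega\cdot x)\|_\cA\le CK^{1/2}\|u_\omega\|_0$. Now integrate over $\omega$.
\end{proof}

\subsection{Proof of the Upper Bound}

By a partition of unity, every $f\in\cE^\beta_d$ is a sum of boundedly many functions which, in rotated coordinates, have the form
\begin{equation}\label{eq:horizon}
a(y,z)\,\chi_{\{z\le b(y)\}},\qquad\|a\|_{C^\beta}+\|b\|_{C^\beta}\le C,
\end{equation}
with $a$ supported in a fixed ball. The smooth part $f_0$ is of this form with a constant $b$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to treat a function $f$ of the form \eqref{eq:horizon} with $\beta\le2$. It also suffices to let $M$ run through a geometric sequence.

\emph{Step 1: The exponent $1/(2d)$.} We have $\|f(\cdot+v)-f\|_0^2\le C|v|$. Hence the part of $f$ with frequencies $|\xi|>2^{j-1}$ has $L^2$ norm at most $C2^{-j/2}$. Let $\delta:=2^{-J}$, and let $F$ be the part of $f$ with frequencies $|\xi|\le2^J$. Applying Proposition~\ref{prop:atoms}(ii) to each dyadic shell gives
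\[
\|f-F\|_0\le C2^{-J/2},\qquad\|F\|_\cA\le C\sum_{j=0}^J2^{j(d-1)/2}\le C2^{J(d-1)/2}.
\]
By \eqref{eq:maurey} with $M=2^{Jd}$, a combination of $M$ elements of $\cA_\delta$ approximates $f$ with error $C2^{-J/2}=CM^{-1/(2d)}$.

\emph{Step 2: Decomposition into plates.} Let $a_i$ and $b_j$ be the mollifications of $a$ and $b$ at the scales $2^{-i}$ and $2^{-j}$, with even and compactly supported kernels. Put $\alpha_0:=a_0$ and $\alpha_i:=a_i-a_{i-1}$. Then
\begin{gather*}
|a-a_i|\le C2^{-i\beta},\qquad|\nabla^m\alpha_i|\le C_m2^{i(m-\beta)}\quad(m\ge0),\\
|\nabla^m(b-b_j)|\le C2^{j(m-\beta)}\quad(m=0,1),\qquad|\nabla^mb_j|\le C_m2^{j(m-\beta)}\quad(m\ge2).
\end{gather*}
Fix a smooth function $\Theta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $H_j:=\Theta\big(2^{j\beta}(b_j(y)-z)\big)$ for $j\ge0$, and $H_{-1}:=0$. For even $J$, let $\delta:=2^{-J\beta}$ and
\[
F:=a_{J/2}H_J=\sum_{i=0}^{J/2}\sum_{j=0}^JF_{ij},\qquad F_{ij}:=\alpha_i(H_j-H_{j-1}).
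\]
Then $\|f-F\|_0\le C2^{-J\beta/2}$. Each $F_{ij}$ is supported in a fixed ball and in $\{|z-b(y)|\le C2^{-j\beta}\}$.

Fix $i,j$ and put
\[
h:=2^{-\max\{i,j\}},\qquad t:=\min\{2^{-i},2^{-j\beta}\},\qquad\text{so that }\delta\le t\le h.
\]
For $y_0\in h\Z^n$ and $z_0\in t\Z$, introduce affine coordinates $(Y,Z)$ by
\[
y=y_0+hY,\qquad z=b(y_0)+\nabla b(y_0)\cdot(y-y_0)+z_0+tZ.
\]
The linear part of $x\mapsto(Y,Z)$ has norm comparable to $1/t$. Choose $\zeta_1\in C_c^\infty(\R^n)$ and $\zeta_2\in C_c^\infty(\R)$ whose integer translates sum to $1$. As $y_0$ and $z_0$ vary, the functions $\zeta_1(Y)\zeta_2(Z)$ form a partition of unity. At most $Ch^{-n}2^{-j\beta}/t$ of them meet the support of $F_{ij}$.

On the support of each of them, all derivatives of positive order of $2^{j\beta}(b_j(y)-z)$ with respect to $(Y,Z)$ are bounded. Indeed, the derivative in $Z$ has modulus $2^{j\beta}t\le1$. The gradient in $Y$ has modulus $2^{j\beta}h|\nabla b_j(y)-\nabla b(y_0)|\le C2^jh\le C$. The derivatives of order $m\ge2$ are at most $C_m(2^jh)^m\le C_m$. The same holds with $j-1$ in place of $j$ when $j\ge1$. Likewise, all derivatives of $2^{i\beta}\alpha_i$ with respect to $(Y,Z)$ are bounded.

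Thus the pieces of $2^{i\beta}F_{ij}$, as functions of $(Y,Z)$, lie in a bounded subset of $C_c^\infty(\R^d)$. Proposition~\ref{prop:atoms}(i) gives
\[
\|F_{ij}\|_\cA\le C2^{-i\beta}h^{-n}2^{-j\beta}t^{-1/2}\le
\begin{cases}
C2^{-i\beta}\,2^{j(n-\beta/2)},& i\le j,\\
C2^{i(n+1/2-\beta)}\,2^{-j\beta/2},& i>j.
\end{cases}
\]

\emph{Step 3: The exponent $\beta/(4n)$.} Since $n+1/2-\beta\le2(n-\beta/2)$ and $2i\le J$, summation yields
\[
\|F\|_\cA\le C\sum_{j=0}^J2^{j(n-\beta/2)}.
\]
This is at most $C2^{J(n-\beta/2)}$, except when $d=\beta=2$, in which case it is $C(J+1)$. By \eqref{eq:maurey} with $M=2^{2nJ}$, a combination of $M$ elements of $\cA_\delta$ approximates $f$ with error $C2^{-J\beta/2}=CM^{-\beta/(4n)}$. In the exceptional case there is an additional factor $\log M$.

\emph{Step 4: From slabs to neurons.} In Steps 1 and 3, the approximant is a linear combination of $M$ characteristic functions of slabs, with coefficients polynomially bounded in $M$. On $\Omega$, each of these is a difference of two step functions with bounded offsets. Since $\rho$ generates steps, we can replace each step function by $r$ neurons with polynomially bounded weights, at a total error of at most $1/M$. The resulting two-layer network has $\mathcal O(M)$ edges. Finally, $\gsh(\beta,d)=\max\{1/(2d),\beta/(4n)\}$ for $1\le\beta\le2$.
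\end{proof}

\section{Optimal Approximation with Three Layers}\label{sec:three}

It remains to justify the last assertion of Corollary~\ref{cor:main}. For $d=2$ and admissible smooth activation functions it is contained in \cite{BGKP}. The following direct argument, in the spirit of the constructions in \cite{PV18}, also covers strongly sigmoidal activation functions and higher dimensions.

\begin{proposition}\label{prop:three}
Let $d\ge2$, $1\le\beta\le2$, and let $\rho$ generate ramps. Then $\gamma_3^{\eff}(\cE^\beta_d,\rho)\ge\beta/(2(d-1))$.
\end{proposition}

\begin{proof}
Let $f$ be of the form \eqref{eq:horizon} and let $m\in\N$. Cover the support of $a$ by $\mathcal O(m^d)$ grid cubes of side $1/m$, and replace $a$ on each of them by its Taylor polynomial of degree one. Only $\mathcal O(m^n)$ of these cubes meet the graph of $b$. Cut each of those into $m^n$ vertical prisms with bases of side $m^{-2}$, and replace $b$ on each base by a tangent plane. The two replacements cause an $L^2$ error of $\mathcal O(m^{-\beta})$.

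Since $d\le2n$, the result is a sum of $\mathcal O(m^{2n})$ functions $\pm\ell\chi_\Pi$. Here $\ell$ is affine with bounded coefficients, and $\Pi=\{\ell_1\le0,\dots,\ell_s\le0\}$, where $s\le2d+1$ and the $\ell_i$ are affine with $|\nabla\ell_i|=1$. Writing $\ell=(\ell+C)-C$, we may assume that $\ell\ge0$ on $\Omega$. For $\mu\ge1$, the function
\[
\Big(\ell_+-\mu\sum_{i=1}^s(\ell_i)_+\Big)_+
\]
is bounded on $\Omega$ independently of $\mu$. It agrees there with $\ell\chi_\Pi$ outside a set of measure $\mathcal O(1/\mu)$. Take $\mu$ to be a large power of $m$ and sum these functions. This gives a three-layer ReLU network with $M=\mathcal O(m^{2n})$ edges, polynomially bounded weights, and error $\mathcal O(m^{-\beta})$.

By homogeneity of $t_+$, each ReLU can be replaced by $r$ neurons with activation function $\rho$, with polynomially small error on a polynomially long interval. The weights remain polynomially bounded, and the connectivity grows by a factor of at most $r^2$.
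\end{proof}

\end{document}
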